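# Lie derivatives from a single trajectory: Divergence at fixed timestep and a sharp timestep threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bramburger and Fantuzzi showed that, for polynomial ODEs, extended dynamic mode decomposition (EDMD) recovers Lie derivatives on the whole state space from data lying in no algebraic hypersurface, provided the timestep tends to zero with the dictionary fixed. We prove that this order of limits is essential. Suppose the data resolve a piece of a non-algebraic trajectory whose complex leaf contains an orbit that blows up in forward time. For every sufficiently small fixed timestep, the training error decays superexponentially in the dictionary degree, yet the approximate Lie derivative of some coordinate is superexponentially unbounded at almost every point. For the van der Pol oscillator this happens for every nonconstant observable of degree at most two. For an explicit quadratic oscillator and a linear observable, with infinite noise-free data, a timestep exponentially small in the degree is necessary and sufficient for global recovery, up to the constant in the exponent.

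## 1 Introduction

The Koopman operator describes a nonlinear system through its linear action on observables, and EDMD approximates this action from data by least squares [20]. Most convergence results control the error where the data lie. They include the $L^2$ theory of Korda and Mezić [12], the exponential rates of Wormell for expanding circle maps [21], and the superpolynomial rates of Fassler, Morris, Bramburger and Brugiapaglia for data filling a cube [6].

System analysis through auxiliary functions asks for more, because it imposes pointwise inequalities on Lie derivatives in regions the data never visit. Bramburger and Fantuzzi [2] give two guarantees for their data-driven version of this analysis. In $L^2$ of the sampling measure, the limits of vanishing timestep and infinite dictionary can be taken in either order [2, Theorem 4.3]. For polynomial dynamics and data on which no nonzero polynomial vanishes, convergence holds on the *entire* state space if the timestep vanishes first [2, Theorem 4.4]. The van der Pol limit cycle, for instance, is enough for global recovery. Uniform error estimates in terms of the timestep and the dictionary size are left open [2, Remark 5.1].

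In this work we show how far the global guarantee can be improved. Write $\tau$ for the timestep and $\beta$ for the degree of the dictionary. Our contributions are threefold.

1. **The limits do not commute.** For data resolving a non-algebraic trajectory, and under a blow-up condition on its complex leaf, approximate Lie derivatives diverge almost everywhere at every small fixed $\tau$ (Theorem 4.1).
2. **The van der Pol oscillator is an instance.** Its uniform error on any compact set of positive area grows superexponentially in $\beta$ (Theorem 5.1). We give an example in which a sharp bound on a time average is lost as a result (Corollary 5.1).
3. **The timestep may have to be exponentially small.** For an explicit quadratic system and a linear observable, with infinite data, the error is $O(\tau)$ if $\tau\le e^{-C\beta}$ and at least $e^{c\beta^2}$ if $e^{-c\beta}\le\tau\le\tau_0$ (Theorem 5.2).

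These are statements about stability. Whether a trajectory determines its vector field uniquely is a different question, studied by Shumaylov et al. [18]. Our conclusions are closer in spirit to the incompatibility of fast convergence and stability that Platte, Trefethen and Kuijlaars proved for equispaced samples [15]. Here, however, the instability occurs for one fixed target function and persists with infinite exact data.

The proofs borrow from complex analysis. Sadullaev [17] characterized algebraic sets by the growth of polynomials on them, and Harvey, Lawson and Wermer [8] studied the associated projective hulls of real-analytic curves. As a tool we need a pointwise statement of this kind for trajectories (Lemma 4.3), which we prove directly. We also use Oka's lifting to a polydisc and the idea behind Ostrowski's overconvergence theorem. Lemma 5.3 is related to the estimates of Coman and Poletsky on the exponential curve [4].

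Section 2 presents a motivating example and Section 3 introduces our class of systems. Section 4 proves the general divergence result, Section 5 treats the examples, and Section 6 concludes.

## 2 A motivating example

Consider the van der Pol oscillator
$$\dot x=y,\qquad \dot y=\varepsilon(1-x^2)y-x,\qquad \varepsilon>0. \tag{2.1}$$
Odani [14] proved that it has no algebraic solution curves. A polynomial is therefore determined by its values on the limit cycle, which explains the global recovery observed in [2, §6.2].

At positive $\tau$, however, EDMD does not fit a polynomial. It fits an observable composed with the time-$\tau$ flow map, and this function has singularities at complex points of large modulus. We will see that polynomials approximate it on the cycle faster than any geometric rate, precisely because the cycle is not algebraic. If their coefficients grew only exponentially, this accuracy would propagate along the complexified cycle all the way to the singularities. The coefficients must therefore grow faster.

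## 3 A class of dynamical systems

### 3.1 Trajectories and their complex leaves

Let $f$ be a real polynomial vector field of degree $k$ on $\mathbb R^d$, with flow $\Phi_t$, and extend both to $\mathbb C^d$. The Koopman operator and the Lie derivative are
$$\mathcal K^\tau\varphi=\varphi\circ\Phi_\tau,\qquad \mathcal L\varphi=f\cdot\nabla\varphi.$$
Data are collected on $\Gamma=\gamma([0,T])$, where $\gamma$ is a nonconstant real solution. Thus $\Gamma$ is an arc or a periodic orbit.

Let $\Sigma$ be the leaf through $\Gamma$ of the holomorphic foliation that $f$ defines on $\mathbb C^d\setminus\{f=0\}$. It is a connected noncompact Riemann surface, injectively immersed in $\mathbb C^d$ and invariant under complex conjugation. We always give it its intrinsic topology. A *flow box* is a chart in which the foliation is a product of discs, called *plaques*. We take every flow box relatively compact in a larger one.

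**Assumption 3.1.** The set $\Gamma$ is not contained in an algebraic curve.

**Assumption 3.2.** There is a point $z_*\in\Sigma$ whose orbit $\Phi_t(z_*)$, for real $t\ge0$, blows up at a finite time $T_*$.

Assumption 3.1 holds whenever no nonzero polynomial vanishes on $\Gamma$ and $d\ge2$. If Assumption 3.2 fails, then $\mathcal K^\tau\varphi$ has no singularities on $\Sigma$.

Set $\rho(z)=\log(1+|z|^2)$. We equip $\Sigma$ with the multiple of the Fubini–Study metric whose Laplacian satisfies $\Delta\rho=1$.

**Lemma 3.1.** *Under Assumption 3.1, $\Sigma$ has infinite area.*

*Proof.* The plaques of a flow box have areas bounded below. If $\Sigma$ had finite area, it would contain finitely many plaques of each box. It would then be a closed complex curve in the complement, in $\mathbb P^d$, of $\{f=0\}$ and the hyperplane at infinity. By Bishop's theorem [1], a pure-dimensional analytic set of finite volume in the complement of an analytic set has analytic closure. By Chow's theorem this closure is an algebraic curve, a contradiction. ∎

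### 3.2 Classical inequalities

Let $\|P\|$ be the sum of the moduli of the coefficients of a polynomial $P$ of degree at most $\beta\geq1$. For every bounded set $S\subset\mathbb R^d$ of positive measure,
$$|P(z)|\le(1+|z|)^\beta\|P\|\qquad\text{and}\qquad \|P\|\le C_S^\beta\sup_S|P|. \tag{3.1}$$
The second bound follows from the Remez inequality [3].

We also use the *two-constants theorem*. Given a connected Riemann surface $U$, a disc $D\subset U$ and a compact set $E\subset U$, there is $\theta\in(0,1)$ such that every bounded holomorphic $G$ on $U$ satisfies
$$\sup_E|G|\le\big(\sup_D|G|\big)^{\theta}\big(\sup_U|G|\big)^{1-\theta}. \tag{3.2}$$

We call a sequence $a_\beta\geq0$ *superexponentially small* if $a_\beta^{1/\beta}\to0$.

## 4 Approximate Lie derivatives at fixed timestep

### 4.1 EDMD along a trajectory

For each $\beta$, let $\mu_\beta$ be a probability measure on $[0,T]$. It may be the empirical measure of finitely many sampling times or an infinite-data limit. For a real polynomial $\varphi$, the EDMD approximation $\mathcal K^\tau_\beta\varphi$ minimizes
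$$\int\big|P(\gamma(t))-\varphi(\gamma(t+\tau))\big|^2\,d\mu_\beta(t)$$
over real polynomials $P$ of degree at most $\beta$. If the minimizer is not unique, any choice is allowed. Following [2], the approximate Lie derivative is
$$\mathcal L^\tau_\beta\varphi=\frac{\mathcal K^\tau_\beta\varphi-\varphi}{\tau}.$$
We identify functions on $\Gamma$ with their compositions with $\gamma$, and we ask that the data resolve $\Gamma$ in the following sense.

**Assumption 4.1.** For every $J>0$ and all sufficiently large $\beta$, each subinterval of $[0,T]$ of length $1/(J\beta)$ has $\mu_\beta$-measure at least $e^{-\beta}$.

This holds for the uniform measure, and for $n$ equispaced times whenever $n/\beta\to\infty$.

### 4.2 Polynomial approximation along the trajectory

We first show that the training error is superexponentially small. To do so, we build a potential on $\Sigma$, extend it to $\mathbb C^d$, and convert it into polynomials.

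**Lemma 4.1.** *Under Assumption 3.1, for each $\kappa\in(0,1)$ there is a continuous $v=v_\kappa:\Sigma\to(0,1]$ such that $v=1$ on $\Gamma$, $\Delta v=\kappa v$ off $\Gamma$, and the following hold.*

*(a) Let $X\subset\mathbb C^d\setminus\{f=0\}$ be compact. For all small $\delta>0$, the set $X\cap\{v\ge\delta\}$ is compact in $\Sigma$, and $|\nabla v|\le C\delta$ on $X\cap\{v\le2\delta\}$ with $C$ independent of $\delta$.*

*(b) For each $a\in\Sigma\setminus\Gamma$, we have $(1-v_\kappa(a))/\kappa\to\infty$ as $\kappa\to0$.*

*Proof.* Exhaust $\Sigma$ by relatively compact smooth domains $\Omega_j\supset\Gamma$. Let $v_j$ solve $\Delta v_j=\kappa v_j$ in $\Omega_j\setminus\Gamma$, with values $1$ on $\Gamma$ and $0$ on $\partial\Omega_j$. All boundary points are regular because every boundary component is a nondegenerate continuum.

By the maximum principle, the $v_j$ increase to a positive solution $v\le1$, which is continuous because $v\ge v_1$ near $\Gamma$. It does not depend on the exhaustion, so it is invariant under conjugation.

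Fix $\chi\in C_c^\infty(\Omega_1)$ with $0\le\chi\le1$ and $\chi=1$ near $\Gamma$. The outward normal derivative of $v_j$ on $\partial\Omega_j$ is nonpositive, so Green's identity gives
$$\kappa\int_{\Omega_j}(1-\chi)v_j\le-\int v_j\Delta\chi=\int(1-v_j)\Delta\chi.$$
Letting $j\to\infty$,
$$\int_\Sigma(1-\chi)\,v\le\int_\Sigma\frac{1-v}{\kappa}\,|\Delta\chi|. \tag{4.1}$$
In particular, $v$ is integrable.

For (a), choose finitely many flow boxes such that the inner halves of their plaques cover $X$. Only finitely many of these plaques meet $\Gamma$, and on them $v$ has a positive lower bound. On the inner half of any other plaque $D\subset\Sigma$, Harnack's inequality and the interior gradient estimate give
$$v\le C\int_Dv,\qquad|\nabla v|\le Cv,$$
with $C$ independent of $D$. Since $v$ is integrable, only finitely many inner halves meet $\{v\ge\delta\}$. Both claims follow.

For (b), the function $g_\kappa=(1-v_\kappa)/\kappa$ is nonnegative and satisfies $|\Delta g_\kappa|\le1$ off $\Gamma$. Suppose $g_\kappa(a)$ is bounded along a sequence $\kappa\to0$. Harnack's inequality for Poisson's equation bounds $g_\kappa$ on compact subsets of the component of $\Sigma\setminus\Gamma$ containing $a$.

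Either $\Sigma\setminus\Gamma$ is connected or it has two components exchanged by conjugation. Hence $g_\kappa$ is bounded on every compact subset of $\Sigma\setminus\Gamma$. Then $v_\kappa\to1$ pointwise while the right-hand side of (4.1) stays bounded. By Fatou's lemma $\Sigma$ has finite area, contradicting Lemma 3.1. ∎

The next lemma is a gluing construction of the type used by Richberg [16] and by Demailly and Păun [5]. We abbreviate plurisubharmonic to psh.

**Lemma 4.2.** *Let $\psi$ be smooth and strictly psh on $\mathbb C^d$. Let $h\in C_c^\infty(\Sigma)$ satisfy $h\le0$ and $\Delta(\psi+h)>0$. For every compact $E\subset\Sigma$ there is a continuous psh function $u$ on $\mathbb C^d$ such that $u=\psi$ outside a compact set and $u-\psi-h$ is constant on $E$.*

*Proof.* Enlarge $E$ to contain $\operatorname{supp}h$, and let $\Sigma_0\supset E$ be open and relatively compact in $\Sigma$. Holomorphic vector bundles on a noncompact Riemann surface are trivial and their exact sequences split [7]. So $f$ can be completed to a holomorphic frame $f,n_2,\dots,n_d$ of $\mathbb C^d$ along $\Sigma$. For small $r<1/2$, the map
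$$(p,w)\mapsto p+\sum_j w_jn_j(p)$$
identifies $\Sigma_0\times\{|w|<2r\}$ with an open tube in $\mathbb C^d$. Call $E\times\{|w|\le r\}$ the *core*. Let $\xi$ be a smooth function with values in $[0,1]$, compactly supported in the tube and equal to $1$ near the core.

For large $A$, the function $\psi+h(p)+A|w|^2$ is strictly psh on $\operatorname{supp}\xi\cap\{w=0\}$. We can therefore choose $\eta\in(0,Ar^2)$ so small that $\psi+3\eta\xi$ is psh everywhere and $\psi+3\eta\xi+h+A|w|^2$ is psh near $\operatorname{supp}\xi\cap\{A|w|^2\le\eta/2\}$. Next choose $\sigma>0$ so small that $\sigma\log|w|>-\eta/2$ whenever $A|w|^2\ge\eta/2$. On the tube, set
$$H=\begin{cases}\max\{h+A|w|^2-\eta,\ \sigma\log|w|\}&\text{if }A|w|^2\le\eta/2,\\ \sigma\log|w|&\text{otherwise.}\end{cases}$$
The two definitions agree near their interface. Moreover, $H\le0$ everywhere and $H\ge-\eta$ off the core.

Put $\widetilde H=H+3\eta\xi-\eta$. Then $\psi+\widetilde H$ is psh near $\operatorname{supp}\xi$. Also, $\widetilde H>0$ just outside the core, and $\widetilde H<0$ where $\xi<1/3$. Define $u$ to be $\psi+\widetilde H$ on the core, $\psi+\max\{\widetilde H,0\}$ on the rest of the tube, and $\psi$ elsewhere. This function is psh and equals $\psi+h+\eta$ on $E$. ∎

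**Lemma 4.3.** *Under Assumption 3.1, for every $a\in\Sigma\setminus\Gamma$ and $M>1$ there is a nonconstant polynomial $Q$ with $|Q|\le1$ on $\Gamma$ and $|Q(a)|>M^{\deg Q}$.*

*Proof.* Let $q=\log|f|^2-(k+1)\rho$. The function $q+(k+1)\rho$ is psh, and each set $\{q\ge-R\}$ is a compact subset of $\mathbb C^d\setminus\{f=0\}$.

Fix a smooth convex function $\lambda$ that is constant on $(-\infty,-3]$ and equals the identity on $[-2,\infty)$, so $0\le\lambda'\le1$. Let $\vartheta$ be a smooth function on $[0,1]$ that vanishes on $[0,\delta]$ and is constant on $[1-\delta,1]$. We require that $\vartheta'$ rises to $1$ on $[\delta,2\delta]$ with $\vartheta''\le2/\delta$, equals $1$ on $[2\delta,1-2\delta]$, and then decreases to $0$. Thus $|\vartheta(s)-s|\le4\delta$.

With $v$ from Lemma 4.1, define
$$\psi=(k+4)\rho+\frac{\lambda(\kappa q)}{\kappa},\qquad h=\frac{\lambda(\kappa q-\vartheta(v))-\lambda(\kappa q)}{\kappa}.$$
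Then $\psi$ is smooth and strictly psh on $\mathbb C^d$, and $h$ is smooth and nonpositive on $\Sigma$.

Apply Lemma 4.1(a) with $X=\{\kappa q\ge-3\}$. It shows that $h$ has compact support. It also shows that, for sufficiently small $\delta\le\kappa$,
$$\Delta\vartheta(v)=\vartheta'(v)\kappa v+\vartheta''(v)|\nabla v|^2\le2\kappa\qquad\text{on }X\cap\Sigma.$$
By the convexity of $\lambda$, we get $\Delta(\psi+h)\ge(k+4)-(k+1)-2>0$ on $X\cap\Sigma$. Off $X$, we have $\Delta(\psi+h)=k+4$.

Lemma 4.2 with $E=\Gamma\cup\{a\}$ now gives a psh function $u\le(2k+8)\log(1+|z|)+O(1)$. For small $\kappa$ we have $\kappa q\ge-1$ on $E$, so $\lambda$ acts there as the identity. Therefore
$$u(a)-\max_\Gamma u\ge\frac{1-v_\kappa(a)}{\kappa}-C,$$
with $C$ independent of $\kappa$. By Lemma 4.1(b), this can be made arbitrarily large.

The Siciak–Zakharyuta theorem [10, Theorem 5.1.7] states that the supremum of $u(a)$ over psh functions with $u\le\log(1+|z|)+O(1)$ and $u\le0$ on $\Gamma$ equals the supremum of $(\deg Q)^{-1}\log|Q(a)|$ over nonconstant polynomials with $|Q|\le1$ on $\Gamma$. We have shown that the first supremum is infinite. ∎

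**Lemma 4.4.** *Under Assumption 3.1, if $F$ is holomorphic near $\Gamma$ in $\Sigma$, then $\inf_{\deg P\le\beta}\sup_\Gamma|P-F|$ is superexponentially small.*

*Proof.* Let $\Omega\supset\Gamma$ be a relatively compact open set on which $F$ is holomorphic, and fix $M\ge4$. Apply Lemma 4.3 at the points of the compact set $\partial\Omega$ and take powers. This yields polynomials $Q=(Q_1,\dots,Q_s)$ of a common degree $D$ such that $|Q_j|\le1$ on $\Gamma$ and $\max_j|Q_j|>M^D$ on $\partial\Omega$.

The Oka map $p\mapsto(p,Q(p))$ embeds $\{p\in\Omega:\max_j|Q_j(p)|<M^D\}$ as a closed submanifold of $\mathbb C^d\times\{\max_j|w_j|<M^D\}$. By Cartan's Theorem B, $F$ extends to a holomorphic function $\sum c_{ij}z^iw^j$ on this product, where $i,j$ are multi-indices. Cauchy's estimates give
$$|c_{ij}z^iQ(z)^j|\le C(2/M)^{|i|+D|j|}\qquad\text{for }z\in\Gamma.$$
The terms with $|i|+D|j|\le\beta$ form a polynomial of degree at most $\beta$, whose error on $\Gamma$ is $O(\beta^{d+s}(2/M)^\beta)$. Since $M$ is arbitrary, the claim follows. ∎

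When $F$ is real on $\Gamma$, taking real parts of the coefficients gives real approximants.

### 4.3 The limit of large dictionaries

A small training error spreads along the leaf if the coefficients grow at most exponentially.

**Lemma 4.5.** *Let Assumption 4.1 hold, and let $U\supset\Gamma$ be a relatively compact domain in $\Sigma$. Along some sequence $\beta\to\infty$, let $G_\beta$ be holomorphic on $U$, with $|G_\beta|\le M^\beta$ and with $\|G_\beta\|_{L^2(\mu_\beta)}$ superexponentially small. Then $\sup_E|G_\beta|$ is superexponentially small for every compact $E\subset U$.*

*Proof.* Choose $[t_0-r,t_0+r]\subset[0,T]$ such that $\gamma$ embeds the complex disc $|t-t_0|\le10r$ in $U$. Fix an integer $J\geq1$, put $n=J\beta$, and split the interval into $2n$ equal parts. For large $\beta$, every second part contains a node $t_i$ at which $|G_\beta|\le e^{\beta/2}\|G_\beta\|_{L^2(\mu_\beta)}$.

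These nodes satisfy $|t_i-t_j|\ge|i-j|r/n$. Hence the moduli of the Lagrange basis polynomials sum to at most $(4e)^n$ on the disc $|t-t_0|\le r$. On that disc, Hermite's remainder formula gives
$$|G_\beta|\le(4e)^{J\beta}e^{\beta/2}\|G_\beta\|_{L^2(\mu_\beta)}+2(2/9)^{J\beta}M^\beta.$$
Since $J$ is arbitrary, $G_\beta$ is superexponentially small on the disc. Now apply (3.2). ∎

**Theorem 4.1.** *Let Assumptions 3.1, 3.2 and 4.1 hold. Let $\varphi$ be a real polynomial that is unbounded on the forward orbit of $z_*$, as at least one coordinate function is. There is $\tau_0>0$ such that, for every $\tau\in(0,\tau_0]$,*
$$\lim_{\beta\to\infty}\big\|\mathcal K^\tau_\beta\varphi-\mathcal K^\tau\varphi\big\|_{L^2(\mu_\beta)}^{1/\beta}=0,$$
*while*
$$\limsup_{\beta\to\infty}\big|\mathcal L^\tau_\beta\varphi(x)\big|^{1/\beta}=\infty\qquad\text{for almost every }x\in\mathbb R^d.$$

*Proof.* Join $\Gamma$ to $z_*$ by a path in $\Sigma$. Choose $\tau_0$ so that the flow exists on $[0,\tau_0]$ from every point of $\Gamma$ and of this path. The points of $\Sigma$ from which the flow exists on $[0,\tau]$ form an open set, and we let $U_\tau$ be its component containing $\Gamma$. Then $\mathcal K^\tau\varphi$ is holomorphic on $U_\tau$, and $U_\tau$ contains $\Phi_t(z_*)$ for $0\le t<T_*-\tau$. The first claim follows from Lemma 4.4 and the minimizing property of $P_\beta=\mathcal K^\tau_\beta\varphi$.

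Suppose the second claim fails. Then for some $M$ the bound $|P_\beta|\le M^\beta$ holds, for all $\beta$, on a fixed bounded set of positive measure. By (3.1), $P_\beta$ grows at most exponentially on each compact subset of $\Sigma$. Lemma 4.5 shows that $P_\beta-\mathcal K^\tau\varphi$ is superexponentially small on compact subsets of $U_\tau$.

By (3.2), the differences $P_{\beta+1}-P_\beta$ are then superexponentially small on every compact subset of $\Sigma$. So $P_\beta$ converges to a holomorphic function on all of $\Sigma$ that agrees with $\mathcal K^\tau\varphi$ on $U_\tau$.

As $t\uparrow T_*-\tau$, the point $\Phi_t(z_*)$ converges in $\Sigma$. But $\mathcal K^\tau\varphi(\Phi_t(z_*))=\varphi(\Phi_{t+\tau}(z_*))$ is unbounded, a contradiction. ∎

**Remark 4.1.** The divergence is caused entirely by the finite timestep. With uniform sampling on a curve on which no nonzero polynomial vanishes, generator EDMD [11] returns $\mathcal L\varphi$ exactly for every $\beta\ge\deg\mathcal L\varphi$. In [2], EDMD and generator EDMD are shown to disagree for algebraic data as $\tau\to0$. Theorem 4.1 separates them for non-algebraic data as $\beta\to\infty$.

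## 5 Examples

### 5.1 The van der Pol oscillator

Let $\Gamma$ be the limit cycle of (2.1), or any compact piece of a nonconstant trajectory. Assumption 3.1 holds by [14]. Square-root singularities of complex solutions of (2.1) are classical [19]. We need to know that $\Sigma$ reaches one.

**Lemma 5.1.** *There is a holomorphic map $Z:\{0<|s|<s_0\}\to\Sigma$, meromorphic at $0$ as a map into $\mathbb C^2$, such that $t\mapsto Z(\sqrt t)$ solves (2.1) and*
$$Z(s)=\Big(\frac{c_0}{s}\big(1+O(s)\big),\ -\frac{c_0}{2s^3}\big(1+O(s)\big)\Big),\qquad c_0^2=\frac{3}{2\varepsilon}.$$

*Proof.* Set $w=y-\varepsilon(x-x^3/3)$, so that $\dot w=-x$. With $\xi=1/x$, the equations become
$$\frac{dw}{d\xi}=-\frac1B,\qquad\frac{dt}{d\xi}=\frac{\xi}{B},\qquad B=\frac\varepsilon3-\varepsilon\xi^2-w\xi^3.$$

Suppose $\Sigma$ contains a point $(\xi_0,w_0)$ at which $|x|^3\ge C_0(1+|w|)$, where $C_0$ is large in terms of $\varepsilon$. Then $|B|\ge\varepsilon/6$ for $|\xi|\le2|\xi_0|$ and $|w-w_0|\le1$, and also $18|\xi_0|<\varepsilon$. The solution $w(\xi)$ therefore exists on the whole disc $|\xi|<2|\xi_0|$. After a shift of time, $t=c_0^2\xi^2(1+O(\xi))$. Taking $s=\sqrt t$ as the coordinate gives $Z$.

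If there is no such point, then $|\dot w|=|x|\le C(1+|w|)^{1/3}$ on $\Sigma$. The solution $\gamma$ then extends along every ray in complex time, so it is entire, with $w=O(|t|^{3/2})$ and $x=O(|t|^{1/2})$. By Liouville's theorem $x$ is constant, a contradiction. ∎

Letting $t\uparrow0$ verifies Assumption 3.2. Along $Z$, the monomials $x,x^2,y,xy,y^2$ have poles of the distinct orders $1,2,3,4,6$. So $\varphi\circ Z$ has a pole for every nonconstant $\varphi$ of degree at most two, including the five observables plotted in [2, Figure 1].

Fix $r<\min\{1,s_0/2\}$ and let $E=Z(\{|s|=r\})$. Fix also a relatively compact domain $U\subset\Sigma$ containing $\Gamma\cup E$. For small $\tau$, the function $\mathcal K^\tau\varphi$ is holomorphic on $U$ and bounded there uniformly in $\tau$.

**Lemma 5.2.** *Let $\varphi$ be nonconstant and of degree at most two. There is $\tau_0>0$ such that, for $0<\tau\le\tau_0$ and $\beta\ge2$, every polynomial $P$ of degree at most $\beta$ satisfies*
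$$\sup_E|P-\mathcal K^\tau\varphi|\ge\tau^{7\beta}.$$
*A single $\tau_0$ works for all $\varphi=ax+by$ with $|a|+|b|=1$.*

*Proof.* Write $\varphi(Z(s))=\sum_{j\ge-p}h_js^j$, where $1\le p\le6$ and $h_{-p}\ne0$. On $|s|=r$,
$$\mathcal K^\tau\varphi(Z(s))=\sum_jh_js^j(1+\tau/s^2)^{j/2}.$$
The Laurent coefficient of $s^{-p-2n}$ is
$$\sum_{i\ge0}h_{2i-p}\binom{i-p/2}{n+i}\tau^{n+i}=\tau^n\binom{-p/2}{n}\sum_{i\ge0}h_{2i-p}\,\tau^i\prod_{l=1}^i\frac{l-p/2}{n+l}.$$
For $n\ge1$ the products have modulus at most $1$. Hence this coefficient equals
$$h_{-p}\,\tau^n\binom{-p/2}{n}\big(1+O(\tau)\big), \tag{5.1}$$
uniformly in $n$. The binomial coefficient has modulus at least $2^{-n}$.

The function $P\circ Z$ has a pole of order at most $3\beta$, so its corresponding coefficient vanishes when $n=3\beta$. Cauchy's estimate on $|s|=r<1$ gives the first claim.

For $\varphi=ax+by$, apply (5.1) to $x$ and $y$ separately. The coefficient of $s^{-1-2n}$ is
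$$c_0\tau^n\binom{-1/2}{n}\Big[a\big(1+O(\tau)\big)+\frac{bn}{\tau}\big(1+O(\tau)\big)\Big].$$
The brackets for $n=3\beta$ and $n=6\beta$ are obtained by applying the matrix $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)+O(\tau)$ to the vector $(a,3\beta b/\tau)$. One of them is therefore bounded away from zero by an absolute constant, and we conclude as before. ∎

**Theorem 5.1.** *For (2.1) and a nonconstant real $\varphi$ of degree at most two, there are $\tau_0,c,C>0$ such that the following hold for $0<\tau\le\tau_0$.*

*(a) Under Assumption 4.1, every compact $S\subset\mathbb R^2$ of positive area satisfies*
$$\lim_{\beta\to\infty}\Big(\sup_S\big|\mathcal L^\tau_\beta\varphi-\mathcal L\varphi\big|\Big)^{1/\beta}=\infty.$$

*(b) If $\beta\ge2$ and $\mathcal K^\tau_\beta\varphi$ fits the data exactly at $n$ distinct points of $\Gamma$, however they are placed, then*
$$1+\|\mathcal K^\tau_\beta\varphi\|\ge e^{cn}\,\tau^{C\beta}.$$

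*Proof.* Let $G_\beta=\mathcal K^\tau_\beta\varphi-\mathcal K^\tau\varphi$. If (a) fails, then (3.1) gives $\sup_U|G_\beta|\le M^\beta$ along a subsequence. By Lemmas 4.4 and 4.5, $G_\beta$ is superexponentially small on $E$ along this subsequence. This contradicts Lemma 5.2.

For (b), the Green function of $U$ is at least some $c>0$ on $E\times\Gamma$. Since $G_\beta$ has $n$ zeros on $\Gamma$, the maximum principle gives
$$\sup_E|G_\beta|\le e^{-cn}\sup_U|G_\beta|\le e^{-cn}C^\beta\big(1+\|\mathcal K^\tau_\beta\varphi\|\big).$$
Compare this with Lemma 5.2. ∎

**Remark 5.1.** Suppose the number of snapshots equals the dictionary size $\binom{\beta+2}{2}$. The fit is then exact for almost every choice of sampling times, because no nonzero polynomial vanishes on $\Gamma$. By (b) and (3.1), there is $c'>0$ such that, for large $\beta$, the error on $S$ is at least $e^{c'\beta^2}$ whenever $e^{-c'\beta}\le\tau\le\tau_0$.

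### 5.2 Loss of a bound on a time average

The divergence can affect the output of the auxiliary function method. Let $\Gamma$ be the van der Pol limit cycle, sampled uniformly over one period. Let $S$ be the compact invariant region that it bounds. Every time average of $y=\dot x$ in $S$ is zero, and the auxiliary function $V=x$ proves it. The data-driven upper bound with linear auxiliary functions is
$$U^\tau_\beta=\inf_{V=ax+by}\ \max_S\big(y-\mathcal L^\tau_\beta V\big).$$

**Corollary 5.1.** *For each $\beta\ge3$, we have $U^\tau_\beta\to0$ as $\tau\to0$. For each sufficiently small fixed $\tau>0$,*
$$\liminf_{\beta\to\infty}U^\tau_\beta\ge\max_\Gamma y>0.$$

In the second limit, the bound is no better than the largest value seen in the data.

*Proof.* The system, the set $S$ and the sampling measure are invariant under $(x,y)\mapsto(-x,-y)$. The least-squares minimizer is unique, so $y-\mathcal L^\tau_\beta V$ is odd and $U^\tau_\beta\ge0$. Taking $V=x$ and using [2, Theorem 4.4] proves the first claim.

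Now fix $\tau$, and let $V_\beta$ attain the infimum to within $1/\beta$. Comparison with $V=0$, together with oddness, shows that $\sup_S|\mathcal L^\tau_\beta V_\beta|$ is bounded.

Suppose $\|V_\beta\|$ is bounded away from zero along a subsequence, and set $W_\beta=V_\beta/\|V_\beta\|$. Then $\|\mathcal K^\tau_\beta W_\beta\|\le M^\beta$ by (3.1). The training error of $W_\beta$ is superexponentially small, by Lemma 4.4 applied to $\mathcal K^\tau x$ and $\mathcal K^\tau y$. Lemma 4.5 now contradicts the uniform statement in Lemma 5.2.

Hence $V_\beta\to0$. Orthogonal projections are contractions, so $\mathcal L^\tau_\beta V_\beta\to0$ in $L^2(\Gamma)$. Averaging $y-\mathcal L^\tau_\beta V_\beta$ over an arbitrarily short fixed arc around a maximizer of $y$ proves the second claim. ∎

### 5.3 A quadratic oscillator with a sharp threshold

Consider the system
$$\dot x=y,\qquad\dot y=y^2-x. \tag{5.2}$$
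It has the first integral $(x+\frac12-y^2)e^{-2x}$, and therefore the periodic orbit
$$\Gamma:\quad y^2=x+\tfrac12-\tfrac14e^{2x}. \tag{5.3}$$
This orbit lies over an interval $I\subset[-1,1]$. We sample it uniformly over one period, with infinite data.

**Theorem 5.2.** *Let $S\subset\mathbb R^2$ be compact with positive area, and let $\varphi=y$. There are $\tau_0,c,C>0$ such that, for all sufficiently large $\beta$:*

*(a) if $0<\tau\le e^{-C\beta}$, then $\sup_S|\mathcal L^\tau_\beta\varphi-\mathcal L\varphi|\le C\tau$;*

*(b) if $e^{-c\beta}\le\tau\le\tau_0$, then $\sup_S|\mathcal L^\tau_\beta\varphi-\mathcal L\varphi|\ge e^{c\beta^2}$.*

We first reduce the problem to one variable. Define
$$\mathcal E_b=\operatorname{span}\{x^ie^{2jx}:\ i,j\geq0,\ i+2j\le b\}.$$
For $b\ge2$, its dimension $N_b$ satisfies $b^2/4\le N_b\le b^2$. We use $\|\cdot\|$ also for the coefficient norm in this basis.

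Split an analytic function $F$ into its even and odd parts in $y$, and substitute (5.3). This writes $F$ on the curve as $F_0(x)+yF_1(x)$. Polynomials of degree at most $\beta$ correspond bijectively to pairs $(p_0,p_1)\in\mathcal E_\beta\times\mathcal E_{\beta-1}$, and the coefficient norms change by a factor of at most $C^\beta$ in either direction. In particular, no nonzero polynomial vanishes on $\Gamma$.

System (5.2) is reversible, so the sampling measure is even in $y$. The least-squares problem therefore splits into projections of $F_0$ onto $\mathcal E_\beta$ and of $F_1$ onto $\mathcal E_{\beta-1}$, with weights that are positive in the interior of $I$.

Each $\mathcal E_b$ is an extended complete Chebyshev space [9]. Given fewer than $N_b$ points, it contains a function that changes sign exactly at those points and vanishes nowhere else. A continuous residual orthogonal to $\mathcal E_b$ must therefore have at least $N_b$ zeros. Thus
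$$F_0-p_0\ \text{ and }\ F_1-p_1\ \text{ have at least }N_\beta\text{ and }N_{\beta-1}\text{ zeros in }I,\text{ respectively.} \tag{5.4}$$

**Lemma 5.3.** *Let $b\ge2$. Let $G$ be holomorphic on $|x|\le b+1$, bounded there by $1$, and real on the real axis. If $p\in\mathcal E_b$ is real and $p-G$ has $N_b$ zeros in $[-1,1]$, then $\|p\|\le e^{Cb^2}$ for an absolute constant $C$.*

*Proof.* Write $N=N_b$, $D=d/dx$ and $p=\sum_jA_j(x)e^{2jx}$, where $\deg A_j<n_j=b-2j+1$. Fix $j$ and set
$$M(\lambda)=\prod_{l\ne j}(\lambda-2l)^{n_l},\qquad B=M(D+2j)A_j.$$
Then $(D-2j)^iM(D)p=e^{2jx}B^{(i)}$.

For $i<n_j$, the operator $(D-2j)^iM(D)$ is a product of fewer than $N$ real first-order factors. By Rolle's theorem, its values on $p$ and on $G$ agree at some point of $[-1,1]$. On that interval, Cauchy's estimates give $|G^{(m)}|\le m!\,b^{-m}\le b^m$ for $m\le N$. So each $B^{(i)}$ has modulus at most $e^b(2b)^N$ somewhere in $[-1,1]$. Integrating downwards from $B^{(n_j)}=0$ gives
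$$\sup_{[-1,1]}|B^{(i)}|\le e^{Cb^2}b^N\qquad\text{for all }i.$$

We have $A_j=\sum_{i<n_j}a_iB^{(i)}$, where the $a_i$ are the Taylor coefficients of $1/M(\lambda+2j)$ at $0$. Cauchy's estimates on $|\lambda|=1$ yield
$$|a_i|\le\prod_{l\ne j}|j-l|^{-n_l}\le b^{\,n_j-N}\Big(\frac{b^b}{b!}\Big)^{2(b+1)}\le e^{Cb^2}b^{-N}.$$
The powers $b^{\pm N}$ cancel. Hence all derivatives of $A_j$ at $0$ are bounded by $e^{Cb^2}$. ∎

*Proof of Theorem 5.2(a).* On the polydisc $|x|,|y|\le R$ with $R\ge1$, the flow exists for complex $|\tau|\le1/(6R)$ and stays in the polydisc of radius $2R$. Write
$$\mathcal K^\tau y=\sum_{j<\beta}\frac{\tau^j}{j!}\mathcal L^jy+F.$$
Cauchy's estimates give $|\mathcal L^jy|/j!\le2R(6R)^j$. Consequently $|F|\le4R(6R\tau)^\beta$ when $12R\tau\le1$.

The sum has degree at most $\beta$, so EDMD reproduces it exactly. On $S$ it equals $y+\tau\mathcal Ly+O(\tau^2)$, uniformly in $\beta$.

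Now take $R=e^{\beta+1}$. The part of the complex curve (5.3) over $|x|\le\beta+1$ lies in the polydisc. Hence $F_0$ and, by Schwarz's lemma, $F_1$ are holomorphic and bounded by $4R(6R\tau)^\beta$ on $|x|\le\beta+1$.

By (5.4), Lemma 5.3 and (3.1), the least-squares projection of $F$ is bounded on $S$ by $(e^{C_1\beta}\tau)^\beta$. This is at most $\tau^2$ when $\tau\le e^{-2C_1\beta}$ and $\beta\ge4$. Dividing by $\tau$ proves (a). ∎

*Proof of Theorem 5.2(b).* Put $\ell=\log(1/\tau)$ and $R=\ell-1$, and take $\tau_0$ small enough that $R\ge5$. Let $G(x)$ and $p(x)\in\mathcal E_\beta$ be the even parts of $\tau\mathcal K^\tau y$ and $\tau\mathcal K^\tau_\beta y$ on the curve.

*Step 1: continuation of $G$.* In terms of $Y=\tau y$ and the time $s=t/\tau$, system (5.2) reads
$$\frac{dx}{ds}=Y,\qquad\frac{dY}{ds}=Y^2-\tau^2x.$$
The value of $G$ at $x=\ell+\zeta$ is the mean of $Y(1)$ over the two initial conditions with
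$$Y(0)^2=\tau^2\big(x+\tfrac12\big)-\tfrac14e^{2\zeta}.$$
If $|x|\le R$ and $\tau$ is small, then $|Y(0)|\le1/5$, and so $|Y(s)|\le1/2$ on $[0,1]$. Thus $G$ is holomorphic and $|G|\le1$ on $|x|\le R$.

As $\tau\to0$ with $\zeta$ bounded, the problem tends to $d\zeta/ds=Y$, $dY/ds=Y^2$, with $Y(0)=\pm\frac i2e^\zeta$. The corresponding limit of $G$ is
$$G_*(\zeta)=-\frac{e^{2\zeta}}{4+e^{2\zeta}},$$
which has a pole at $\zeta_0=\log2+i\pi/2$.

Let $\mathcal C$ be the circle $|\zeta-\zeta_0|=1/2$. Choose $\zeta_1\neq\zeta_0$ inside it with
$$|G_*(\zeta_1)|>1+\max_{\mathcal C}|G_*|. \tag{5.5}$$
Fix a path in $|\zeta|<4$ that avoids the poles of $G_*$, starts at $-3$, goes around $\mathcal C$, and ends at $\zeta_1$.

For either sign, the limiting solution is singular only at $s=1/Y(0)$. Along our path this time is never $0$ or $1$. So the complex time contour from $0$ to $1$ can be deformed continuously to avoid it. By compactness and analytic dependence on parameters, for small $\tau$ the function $G$ continues along a fixed finite chain of discs covering the path, and it converges to $G_*$ uniformly on these discs as $\tau\to0$. We may take the first disc inside $|x|\le R-1$ and all of them inside $|x|\le R+5$.

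*Step 2: bounds on $p$.* Suppose that $\ell\le\eta\beta$ and $\|\mathcal K^\tau_\beta y\|\le e^{\eta\beta^2}$, where $\eta>0$ is a small constant chosen below. Set
$$\Lambda=\beta^2/R\ge\beta/\eta,\qquad m(r)=\log\max\Big\{1,\max_{|x|=r}|p|\Big\}.$$
Since $|p(x)|\le\|p\|e^{\beta|x|}$, we have $m(4R)\le6\eta\beta^2$ for large $\beta$.

The function $m$ is nonnegative, nondecreasing and convex in $\log r$. Its slope with respect to $\log r$ is therefore at most $9\eta\beta^2$ for $r\le2R$. It follows that
$$m(R+5)-m(R-1)\le70\eta\Lambda. \tag{5.6}$$

Consider a Blaschke factor of the disc $|x|<R$ with its zero in $[-1,1]$. Its modulus is at most $1-1/(2R)$ on $|x|\le R-1$. By (5.4), $p-G$ has at least $\beta^2/4$ such zeros. Hence, on $|x|\le R-1$,
$$|p-G|\le2e^{m(R)-\Lambda/8}\le2e^{m(R-1)-\Lambda/16},$$
provided $70\eta\le1/16$.

Since $|G|\le1$, this forces $e^{m(R-1)}\le2$ for large $\beta$. Using (5.6) again,
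$$|p-G|\le4e^{-\Lambda/16}\ \text{ on the first disc},\qquad|p|\le2e^{70\eta\Lambda}\ \text{ on all discs}.$$

*Step 3: contradiction.* Apply (3.2) along the chain of discs. For some $\theta>0$ depending only on the chain,
$$|p-G|\le Ce^{(70\eta-\theta/16)\Lambda}\qquad\text{on the path}.$$
Choose $\eta$ with $70\eta<\theta/16$. For large $\beta$ and small $\tau_0$, we obtain $|p(\ell+\zeta)-G_*(\zeta)|<1/2$ on the path. By (5.5), this violates the maximum principle for the entire function $p$.

Therefore $\|\mathcal K^\tau_\beta y\|>e^{\eta\beta^2}$ whenever $e^{-\eta\beta}\le\tau\le\tau_0$. By (3.1), part (b) holds with $c=\eta/2$. ∎

## 6 Conclusion

A trajectory on which no nonzero polynomial vanishes allows EDMD to recover polynomial Lie derivatives globally as the timestep vanishes. Under the blow-up and sampling conditions of Theorem 4.1, the same property forces global divergence as the dictionary grows. The order of limits in [2, Theorem 4.4] therefore cannot be reversed, even for the van der Pol oscillator. By Theorem 5.2, any version of that theorem with a joint limit in timestep and degree, valid for all polynomial systems, must require a timestep that is exponentially small in the degree.

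Three questions remain open. First, the threshold $\tau_0$ is not explicit. Second, for the van der Pol oscillator we proved that an exponentially small timestep is necessary only in the interpolating regime of Remark 5.1, and the threshold with infinite data is unknown. Third, Corollary 5.1 relies on odd auxiliary functions, and we have not determined how the divergence affects bounds optimized over larger classes.

## References

1. E. Bishop, Conditions for the analyticity of certain sets, *Michigan Math. J.* 11 (1964).
2. J. J. Bramburger and G. Fantuzzi, Auxiliary functions as Koopman observables: Data-driven analysis of dynamical systems via polynomial optimization, *J. Nonlinear Sci.* 34 (2024); arXiv:2303.01483.
3. Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR-Izv.* 7 (1973).
4. D. Coman and E. A. Poletsky, Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$, *Proc. Amer. Math. Soc.* 131 (2003).
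5. J.-P. Demailly and M. Păun, Numerical characterization of the Kähler cone of a compact Kähler manifold, *Ann. of Math.* 159 (2004).
6. D. Fassler, R. Morris, J. Bramburger and S. Brugiapaglia, Finite-data error bounds for approximating the Koopman operator: Sampling measures, super-polynomial convergence and regularization, arXiv:2609.31817.
7. O. Forster, *Lectures on Riemann Surfaces*, Springer, 1981.
8. R. Harvey, B. Lawson and J. Wermer, The projective hull of certain curves in $\mathbb C^2$, arXiv:math/0611482.
9. S. Karlin and W. J. Studden, *Tchebycheff Systems*, Interscience, 1966.
10. M. Klimek, *Pluripotential Theory*, Oxford University Press, 1991.
11. S. Klus, F. Nüske, S. Peitz, J.-H. Niemann, C. Clementi and C. Schütte, Data-driven approximation of the Koopman generator: Model reduction, system identification, and control, *Physica D* 406 (2020).
12. M. Korda and I. Mezić, On convergence of extended dynamic mode decomposition to the Koopman operator, *J. Nonlinear Sci.* 28 (2018).
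13. L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, North-Holland, 1990 (for the Oka map and Cartan's Theorem B).
14. K. Odani, The limit cycle of the van der Pol equation is not algebraic, *J. Differential Equations* 115 (1995).
15. R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, *SIAM Rev.* 53 (2011).
16. R. Richberg, Stetige streng pseudokonvexe Funktionen, *Math. Ann.* 175 (1968).
17. A. Sadullaev, An estimate for polynomials on analytic sets, *Math. USSR-Izv.* 20 (1983).
18. Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh and C.-B. Schönlieb, When is a system discoverable from data? Discovery requires chaos, arXiv:2511.08860.
19. R. A. Smith, On the singularities in the complex plane of the solutions of $y''+y'f(y)+g(y)=P(x)$, *Proc. London Math. Soc.* (3) 3 (1953).
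20. M. O. Williams, I. G. Kevrekidis and C. W. Rowley, A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition, *J. Nonlinear Sci.* 25 (2015).
21. C. Wormell, Orthogonal polynomial approximation and extended dynamic mode decomposition in chaos, *SIAM J. Numer. Anal.* 63 (2025).
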